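# Spurious minimizers of a smooth exact penalty function: the role of constant rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estrin, Friedlander, Orban and Saunders (2020b) extend Fletcher's smooth exact penalty function to problems with bounds. We ask when a large penalty parameter removes its infeasible minimizers from a neighborhood of the feasible set. Convexity and Slater's condition are not enough. We give a problem in three variables that meets all of their assumptions and has an infeasible strict local minimizer for every value of the parameter. These minimizers converge to a feasible point that is not stationary. For inequality constraints written with slacks, we then show that infeasible minimizers can be excluded, uniformly in the objective and the right-hand side, if and only if the Mangasarian–Fromovitz and relaxed constant-rank conditions both hold. Sufficiency extends to arbitrary problems with bounds, and shows that an interior method needs only a fixed penalty parameter at such degenerate points. The main tool is a nonlinear version of the Dikin–Stewart–Todd bound: the weighted pseudoinverse that defines the multiplier estimate is locally bounded exactly when the constraints have constant rank on each face of the box.

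## 1. Introduction

We study the problem

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad c(x)=b,\quad \ell\le x\le u, \tag{NP}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^3$, and the bounds $\ell<u$ may be infinite. Estrin et al. (2020b) solve (NP) by minimizing a penalty function $\phi_\sigma$ over the bounds alone. As in Fletcher (1970), $\phi_\sigma$ is the Lagrangian evaluated at a least-squares multiplier estimate. Their new ingredient is a weight that vanishes at the bounds.

They find the value of $\sigma$ above which a second-order point of (NP) is one of the penalty problem. They also observe that $\phi_\sigma$ may have other minimizers, and report that these are uncommon. We call a minimizer or KKT point of the penalty problem *spurious* if it violates $c(x)=b$. Spurious points far from the feasible set are to be expected of any local method. Our question is whether they can persist arbitrarily close to the feasible set as $\sigma\to\infty$, and what decides this.

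For the quadratic penalty function, a feasible limit of stationary points is a KKT point whenever the Mangasarian–Fromovitz constraint qualification (MFCQ) holds there. This is false for $\phi_\sigma$: one redundant bound in a convex problem can trap a local solver near a nonstationary point for every large $\sigma$. What is needed in addition is constant rank. Linear independence is not needed.

### Paper outline

Section 2 defines the penalty function, and section 3 reviews earlier results. In section 4 we compute its gradient and characterize boundedness of the multiplier estimate. Section 5 contains the convex example and the main theorem, whose converse part is proved in section 6. Section 7 treats interior solvers and points where $\phi_\sigma$ is undefined. We close in section 8 with what remains open.

## 2. The penalty function

Let $X=[\ell,u]$, $g=\nabla f$, $H=\nabla^2f$, and let $A=\nabla c$ be the $n$-by-$m$ matrix of constraint gradients. The weight $Q(x)=\operatorname{diag}(q_j(x_j))$ of Estrin et al. (2020b) is a smoothed distance to the bounds. It has $q_j=1$ for a free variable and $q_j=x_j$ for a nonnegative one. Apart from the example, we use only these properties:

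- $q_j$ is concave, has a Lipschitz derivative, and is positive on $(\ell_j,u_j)$;
- near a finite bound, $q_j$ equals the distance to that bound.

Put $M=A^TQA$, and let $\mathcal D$ be the set of $x\in X$ at which $M(x)$ is nonsingular. These are the points where the linear independence constraint qualification (LICQ) holds. On $\mathcal D$ define

$$
G=M^{-1}A^TQ,\qquad w=M^{-1}(c-b),\qquad y_\sigma=Gg-\sigma w. \tag{2.1}
$$

For $\sigma>0$, the penalty problem is

$$
\operatorname*{minimize}_{x\in X}\quad \phi_\sigma(x):=f(x)-(c(x)-b)^Ty_\sigma(x). \tag{PP}
$$

Until section 7, minimizers and KKT points of (PP) are understood to lie in $\mathcal D$.

### 2.1. Notation

Write $Q'=\operatorname{diag}(q_j')$ and $T(v)=\sum_i v_i\nabla^2c_i(x)$, and let $\circ$ be the entrywise product. Norms are 2-norms. The vectors $r=g-Ay_0$ and $t=Aw$ satisfy

$$
A^TQr=0,\qquad A^TQt=c-b,\qquad Qt=G^T(c-b), \tag{2.2}
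$$

and

$$
\phi_\sigma=f-g^TQt+\sigma\,t^TQt. \tag{2.3}
$$

Local statements refer to a point $\bar x\in X$ at which **$\bar A=A(\bar x)$ has rank $m$**. This is automatic if every constraint has its own slack variable. Let $N$ index the variables that are at a bound at $\bar x$, and let $F$ index the others. By translating and reflecting variables, we assume $\bar x_j=\ell_j=0$ for $j\in N$, so that $q_j=x_j$ near $\bar x$.

For $F\subseteq S\subseteq\{1,\dots,n\}$, let $A_S$ consist of the rows of $A$ in $S$, and define the face

$$
X_S=\{x\in X: x_j=0\text{ for all }j\notin S\}.
$$

We use two conditions at $\bar x$.

- **MFCQ.** There is a $p$ with $\bar A^Tp=0$ and $p_N>0$.
- **Constant rank on faces (CRF).** For each $S\supseteq F$, $\operatorname{rank}A_S(x)=\operatorname{rank}\bar A_S$ for all $x\in X_S$ near $\bar x$.

LICQ implies both, and affine constraints always satisfy CRF.

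We say that *the active variables enter linearly* if $c(x)=\hat c(x_F)+E^Tx_N$ near $\bar x$ for a constant matrix $E$. Every nonlinear program has this form once all of its inequalities are given slacks. In that formulation, CRF says that the gradients of the equalities, together with those of any subset of the active inequalities, have locally constant rank. This is the relaxed constant-rank condition of Minchenko and Stakhovski (2011). Without equalities it is the condition of Janin (1984).

## 3. Related work on spurious points and weighted pseudoinverses

For equality constraints with a full-rank Jacobian, stationary points of Fletcher's function near the feasible set are feasible once the parameter is large; see Bertsekas (1982, Proposition 4.22) and Estrin et al. (2020a, §3.3). Goyens, Eftekhari and Boumal (2024, Proposition 2.2) bound the constraint violation by the gradient of the penalty function. These results use a quadratic penalty term. For inequalities, the smooth exact penalties of Di Pillo and Grippo (1989), Lucidi (1992), and Andreani, Fukuda and Silva (2013) are analyzed under assumptions that include LICQ at all feasible points.

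Estrin et al. (2020b) assume LICQ only at stationary points and in the interior of $X$. They show that a KKT point of (PP) is feasible if $\sigma>\|A^TQ\nabla y_\sigma\|$ there. The right side depends on $\sigma$ and on the point, so this test does not supply a threshold.

Xiao, Tang, Wang and Toh (2025) exclude spurious points near the feasible set for constraint-dissolving penalties over convex sets. Their constant-rank assumption reduces to LICQ when the set is a box and $A$ has full rank. Jia, Lerch, Streif and Schaller (2026) need a much weaker qualification, but their method is an inexact penalty method and their stationarity results concern points already known to be feasible. We know of no earlier necessary and sufficient condition for a penalty of Fletcher's type.

For a constant matrix $A$, Dikin (1974), Stewart (1989) and Todd (1990) show that $(A^TDA)^{-1}A^TD$ is bounded over all positive diagonal $D$. Wei (1997, 2005) relates the stability of such pseudoinverses under matrix perturbations to preservation of the ranks of row submatrices. In our setting the matrix and the weights depend on the same point, and ranks need only be preserved on faces. Our proof borrows the device of choosing a basis in order of decreasing weight, as in Vavasis (1994).

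## 4. Properties of the penalty function

We begin by rearranging the gradient formula of Estrin et al. (2020b).

**Lemma 1.** *On $\mathcal D$,*

$$
\nabla\phi_\sigma=r+2\sigma t-Q'\big(t\circ(r+\sigma t)\big)-T(w)Q(r+2\sigma t)-\big(H-T(y_0)\big)Qt. \tag{4.1}
$$

*Proof.* Let $g_\sigma=g-Ay_\sigma=r+\sigma t$ and $Y_\sigma=\nabla y_\sigma$, so that $\nabla\phi_\sigma=g_\sigma-Y_\sigma(c-b)$. By (2.2), $A^TQg_\sigma=\sigma(c-b)$. Take the inner product of this identity with a fixed vector, differentiate, and then set that vector equal to $w$. The result is

$$
T(w)Qg_\sigma+Q'(t\circ g_\sigma)+(H-T(y_\sigma))Qt-Y_\sigma(c-b)=\sigma t.
$$

Substituting $y_\sigma=y_0-\sigma w$ gives (4.1). ∎

If LICQ fails at $\bar x$, then $M^{-1}$ is unbounded near $\bar x$. The matrix $G$ may nevertheless remain bounded.

**Theorem 2 (Bounded multiplier estimates).** *The following are equivalent.*

1. *CRF holds at $\bar x$.*
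2. *$G$ is bounded on $\mathcal D$ near $\bar x$.*
3. *If $S\supseteq F$ and $\operatorname{rank}\bar A_S=m-1$, then $\operatorname{rank}A_S(x)<m$ for all $x\in X_S$ near $\bar x$.*

*Proof of 1 ⇒ 2.* By continuity it suffices to consider interior points $x$ near $\bar x$. Order the indices so that $q_1\ge\dots\ge q_n>0$. The indices in $F$ then come first. There are finitely many orderings, so the constants below can be chosen independently of the ordering.

Let $B$ be the set of indices $i$ for which row $i$ of $\bar A$ is not in the span of the preceding rows. Near $\bar x$, the matrix $A_B$ has a bounded inverse and $W=AA_B^{-1}$ is Lipschitz. Index the columns of $W$ by $B$. We claim that

$$
q_j|W_{ji}(x)|\le Cq_i\qquad(1\le j\le n,\ i\in B). \tag{4.2}
$$

This is immediate if $j\ge i$, and also if $i\in F$, because $q_i$ is then bounded away from zero.

Otherwise $j<i$ and $i\in N$. Put $S=\{1,\dots,i-1\}$, and obtain $x'\in X_S$ from $x$ by setting $x_i,\dots,x_n$ to zero. Then $\|x-x'\|\le\sqrt n\,q_i$. By CRF, $A_S(x')$ has rank $|B\cap S|$, so its independent rows in $B\cap S$ span row $j$. Hence $W_{ji}(x')=0$, and the Lipschitz bound gives (4.2).

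By (4.2), $V=Q_B^{-1}W^TQ$ is bounded. Because $W_B=I$, we have $W^TQW\succeq Q_B$, and so $\det(VW)\ge1$. Cramer's rule shows that $(VW)^{-1}$ is bounded. Therefore $G=A_B^{-1}(VW)^{-1}V$ is bounded.

*Proof of 2 ⇒ 3.* Suppose that $A_S(x^k)$ has rank $m$ for points $x^k\in X_S$ tending to $\bar x$. After small perturbations, we may assume $x^k_j>0$ for $j\in S\cap N$, so that $x^k\in\mathcal D$. We have $GA=I$, and the columns of $G(x^k)$ outside $S$ vanish. A limit point of $G(x^k)$ therefore provides a left inverse of $\bar A_S$, which must have rank $m$.

*Proof of 3 ⇒ 1.* If CRF fails, there are $S\supseteq F$ and points $x^k\in X_S$ tending to $\bar x$ with $\operatorname{rank}A_S(x^k)>\rho:=\operatorname{rank}\bar A_S$. Add a set $J$ of $m-\rho$ indices so that $\bar A_{S\cup J}$ has rank $m$. For large $k$, $A_{S\cup J}(x^k)$ has rank $m$, and some row in $J$ can be deleted without lowering that rank. Along a subsequence it is the same row. Deleting it gives a set that violates statement 3. ∎

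## 5. Excluding spurious minimizers

### 5.1. A convex example

Consider minimizing $x_1+x_2$ subject to $3x_1^2\le x_2$ and the redundant bound $x_2\ge0$. This convex problem satisfies Slater's condition. With a slack variable it becomes

$$
\operatorname*{minimize}\ x_1+x_2\quad\text{subject to}\quad 3x_1^2-x_2+x_3=0,\quad x_2,x_3\ge0. \tag{5.1}
$$

Its only KKT point is $x^*=(-1/6,1/12,0)$, with equality multiplier $-1$ and bound multipliers $(0,0,1)$. Strict complementarity holds, and LICQ holds at $x^*$ and at all interior points. Thus (5.1) satisfies assumptions (A1)–(A4) of Estrin et al. (2020b).

**Proposition 3 (Spurious minimizers for every parameter).** *For every $\sigma>0$, the point*

$$
x(\sigma)=(v,\,0,\,30v^2),\qquad v=\frac{2}{33\sigma},
$$

*is a spurious strict local minimizer of the penalty problem for (5.1). As $\sigma\to\infty$ it tends to the origin, which is feasible, satisfies MFCQ, and is not a KKT point.*

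*Proof.* Here $M=36x_1^2+x_2+x_3$ and $w=c/M$, so $(1-w)M=33x_1^2+2x_2$. On the relatively open subset of $\mathcal D$ where $1/6<w<1$, formula (2.3) gives

$$
\phi_\sigma=(1-6w)x_1+(1+w)x_2+\frac{\sigma w^2}{1-w}\,(33x_1^2+2x_2).
$$

For fixed $w$, minimize the right side over $x_1\in\mathbb R$ and $x_2\ge0$. This yields

$$
\phi_\sigma\ge-\frac{\gamma(w)}{132\sigma},\qquad \gamma(w)=\frac{(6w-1)^2(1-w)}{w^2}.
$$

The derivative

$$
(\log\gamma)'(w)=\frac{2}{w(6w-1)}-\frac1{1-w}
$$

is strictly decreasing on $(1/6,1)$ and vanishes at $w=1/2$, where $\gamma=8$. Hence $\phi_\sigma\ge-2/(33\sigma)$ on this set, with equality exactly when $w=1/2$, $x_2=0$ and $x_1=v$. These equations say that $x=x(\sigma)$. At that point $c=4/(33\sigma^2)\ne0$.

At the origin, MFCQ holds with $p=(0,1,1)$. No multiplier exists there because $\partial_1f=1$ and $\partial_1c=0$. ∎

For $\sigma=10^4$, the point $x(\sigma)$ is exactly stationary for (PP) and violates the constraint by about $1.2\times10^{-9}$. A solver could reasonably report it as a solution, although its objective value is near $0$ and the optimal value is $-1/12$. Note that CRF fails at the origin, since $A_{\{1\}}(x)=6x_1$.

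### 5.2. The characterization

Assume now that $c(\bar x)=0$, and let $U_\delta$ be the open ball of radius $\delta$ about $\bar x$. The next definition expresses that $b$ is small and that $\sigma$ is large relative to the objective.

**Definition 4.** The data $(f,b,\sigma)$ are *$\delta$-admissible* if $\|b\|\le\delta$, and $\|g\|\le\delta\sigma$ and $\|H\|\le\delta\sigma$ on $U_\delta$.

For fixed $f$, the data $(f,0,\sigma)$ are $\delta$-admissible for all large $\sigma$.

**Theorem 5 (Absence of spurious points).** *Consider the following statements. Each of (b)–(d) asserts that there is a $\delta>0$ for which the stated property holds for all $\delta$-admissible data.*

- **(a)** *MFCQ and CRF hold at $\bar x$.*
- **(b)** *Every $x\in U_\delta\cap\mathcal D$ with $[\nabla\phi_\sigma(x)]_j\ge-\delta\sigma$ for all $j\in N$ satisfies*
$$
\sigma\|c(x)-b\|\le\|A(x)\|\,\|Q(x)\nabla\phi_\sigma(x)\|. \tag{5.2}
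$$
- **(c)** *(PP) has no spurious KKT point in $U_\delta$.*
- **(d)** *(PP) has no spurious strict local minimizer in $U_\delta$.*

*Then* (a) ⇒ (b) ⇒ (c) ⇔ (d). *If the active variables enter linearly, all four statements are equivalent.*

*Proof.* Replacing $f$ by $f/\sigma$ reduces every statement to the case $\sigma=1$, which we assume. Write $z=\nabla\phi_1(x)$.

By (4.1), $z$ depends only on the quadruple $(x,b,g(x),H(x))$. A quadratic objective realizes any vector $g(x)$ and symmetric matrix $H(x)$. Consequently, (c) fails if and only if there are quadruples arbitrarily close to $(\bar x,0,0,0)$ for which $x$ is a spurious KKT point.

*Proof of (a) ⇒ (b).* We first show that $t\to0$ as $\delta\to0$, uniformly over the points and data in (b). Take any sequence of quadruples tending to $(\bar x,0,0,0)$ with $z_N\ge-o(1)$. By Theorem 2 and (2.2), the vectors $y_0$, $r$ and $Qt$ tend to zero. In particular, $t_F\to0$. Because $\bar A$ has full rank, $\|w\|=O(\|t\|)$. Formula (4.1) now gives

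$$
-o(1)\le z_j=2t_j-t_j^2+o(1+\|t\|)\qquad(j\in N).
$$

Applying this to an entry of largest magnitude shows that $t$ is bounded. Each limit point $\bar t$ lies in $\operatorname{range}\bar A$ and satisfies $\bar t_F=0$ and $0\le\bar t_N\le2$. The vector $p$ in MFCQ gives $0=p^T\bar t=p_N^T\bar t_N$, so $\bar t=0$.

Next put $h=Q(r+2t)$. By (2.2),

$$
A^Th=2(c-b),\qquad Qt=\tfrac12G^TA^Th,
$$

so $\|Qt\|=O(\|h\|)$. Multiplying (4.1) by $Q$ gives

$$
Qz=h-Q'\big(t\circ(h-Qt)\big)-QT(w)h-Q\big(H-T(y_0)\big)Qt.
$$

Since $t$, $w$, $H$ and $y_0$ tend to zero uniformly,

$$
\|Qz-h\|\le\kappa(\delta)\|h\|,\qquad \kappa(\delta)\to0\ \text{ as }\ \delta\to0. \tag{5.3}
$$

When $\kappa(\delta)\le1/2$, we obtain $\|h\|\le2\|Qz\|$. Then $\|c-b\|\le\frac12\|A\|\|h\|$ gives (5.2).

*Proof of (b) ⇒ (c).* A KKT point of (PP) near $\bar x$ satisfies $z_N\ge0$ and $Qz=0$.

*Proof of (c) ⇔ (d).* Local minimizers are KKT points, so (c) implies (d). For the converse, let $x$ be a spurious KKT point. It suffices to make $x$ a strict local minimizer by a change in $f$ whose gradient and Hessian are arbitrarily small everywhere.

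Put $s=-Q(x)t(x)$, which is nonzero by (2.2). Since $\nabla\phi_1$ is Lipschitz near $x$, there is an $L$ such that $\phi_1(x+d)\ge\phi_1(x)-L\|d\|^2$ for small $d$ with $x+d\in X$. Add to $f(x+d)$ the term

$$
\Lambda\,(s^Td)\,\|d\|^2\,\zeta(d/\rho),
$$

where $\Lambda\|s\|^2>L$ and $\zeta$ is smooth, compactly supported, and equal to one near zero. By (2.3), this adds

$$
\Lambda\big(\|s\|^2\|d\|^2+2(s^Td)^2\big)+O(\|d\|^3)
$$

to $\phi_1(x+d)$. Thus $x$ becomes a strict local minimizer. The gradient and Hessian of the added term are $O(\rho)$ as $\rho\to0$.

The remaining implication (c) ⇒ (a) is proved in the next section. ∎

## 6. Constructing spurious points

Assume that the active variables enter linearly. Then $A$ depends only on $x_F$, and the rows and columns of $T(v)$ indexed by $N$ vanish. We keep $\sigma=1$.

Given $x\in\mathcal D$ and any $w\ne0$, the choice

$$
b=c(x)-Mw \tag{6.1}
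$$

makes $x$ infeasible and agrees with (2.1). It remains to choose $x$, $w$, $g$ and $H$ so that $x$ is a KKT point of (PP) and $(x,b,g,H)$ is close to $(\bar x,0,0,0)$. Given $S\supseteq F$ and a small $\tau>0$, let $x^\tau$ be $\bar x$ with its entries in $S\cap N$ replaced by $\tau$.

### 6.1. When MFCQ fails

By the theorem of the alternative, $\operatorname{range}\bar A$ contains a nonzero vector that vanishes on $F$ and is nonnegative on $N$. The polytope

$$
\{t\in\operatorname{range}\bar A:\ t_F=0,\ 0\le t_N\le2\}
$$

therefore has a nonzero vertex $t=\bar Aw$. Let $S=\{j:t_j\in\{0,2\}\}$. Because $t$ is a vertex, $\bar A_S$ has rank $m$, and so $x^\tau\in\mathcal D$.

Take $x=x^\tau$, $g=0$ and $H=0$. Since $T(w)Qt=0$, formula (4.1) gives $z_F=0$ and $z_j=t_j(2-t_j)$ for $j\in N$. Thus $z_S=0$ and $z\ge0$, so $x$ is a KKT point. Finally, $b=c(x^\tau)-\bar A^TQt=O(\tau)$. Letting $\tau\to0$ shows that (c) fails.

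### 6.2. When CRF fails

The construction looks for points where $y_0$ is a fixed multiple of $w$. Stationarity then reduces, up to small errors, to a symmetric eigenvalue problem.

**Step 1: a nearly singular sequence.** By Theorem 2, there is an $S\supseteq F$ such that $\bar A_S$ has rank $m-1$, while $A_S$ has rank $m$ for some $x_F$ arbitrarily close to $\bar x_F$. Let $\bar\eta$ be a unit null vector of $\bar A_S$. Enlarging $S$ to $\{j:(\bar A\bar\eta)_j=0\}$ preserves both properties. The complement of $S$ is nonempty because $\bar A$ has full rank.

Fix $\tau$, and consider points $x$ near $x^\tau$ with $x_N=x^\tau_N$. Constants below may depend on $\tau$. At these points, $q_j$ is bounded away from zero on $S$ and vanishes outside $S$.

The matrix $M(x^\tau)$ has rank $m-1$. Hence the smallest eigenvalue $\epsilon^2$ of $M(x)$ is simple, is a $C^1$ function of $x_F$, and vanishes at $x^\tau$. Let $\eta$ be its unit eigenvector near $\bar\eta$, and put $a=A\eta$. Then $\|Q^{1/2}a\|=\epsilon$ and

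$$
\nabla_F(\epsilon^2)=\big[\,2T(\eta)Qa+Q'(a\circ a)\,\big]_F.
$$

The second term is $O(\epsilon^2)$. If the first were also $O(\epsilon^2)$ near $x^\tau$, Gronwall's inequality along segments from $x^\tau$ would give $\epsilon\equiv0$ there, contrary to the choice of $S$. So there is a sequence $x\to x^\tau$ whose $k$th term satisfies $\|T(\eta)Qa\|>k\epsilon^2$. This forces $Qa\ne0$, so $\epsilon>0$ and $x\in\mathcal D$.

Along this sequence, define

$$
\widetilde T=Q^{1/2}T(\eta)Q^{1/2},\qquad \nu=Q^{1/2}a/\epsilon.
$$

Since $T(\eta)Qa$ is supported on $F$,

$$
\|\widetilde T\nu\|/\epsilon\to\infty. \tag{6.2}
$$

**Step 2: an eigenvector.** Let $\Gamma$ bound $\|\widetilde T\|$ along the sequence, and fix $\theta\in(0,1/2)$ with

$$
2\theta\,\Gamma<\min_{j\notin S}|(\bar A\bar\eta)_j|. \tag{6.3}
$$

Let $P$ be the orthogonal projector onto $\operatorname{range}(Q^{1/2}A)$, so that $P\nu=\nu$. Put $\bar P=I-P$ and $K=\bar P+(2/\theta)P$.

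The problem $\widetilde T\xi=\alpha K\xi$ has a $K$-orthonormal basis of eigenvectors $\xi_i$, with real eigenvalues $\alpha_i$. Because $\sum_i\xi_i\xi_i^T=K^{-1}\succeq(\theta/2)I$,

$$
\frac4{\theta^2}\sum_i(\alpha_i\,\nu^T\xi_i)^2=\sum_i(\nu^T\widetilde T\xi_i)^2\ge\frac\theta2\|\widetilde T\nu\|^2.
$$

By (6.2), we can select an eigenpair $(\alpha,\xi)$ at each point so that

$$
\lambda:=\frac{\theta\epsilon}{\alpha\,\nu^T\xi}\to0.
$$

Since $K\succeq I$, we have $\|\xi\|\le1$ and $0<|\alpha|\le\Gamma$. The rows of $P$ and $\widetilde T$ outside $S$ vanish, so $\xi$ is supported on $S$.

**Step 3: the data.** Define $w$, and with it $t=Aw$, by

$$
Q^{1/2}Aw=(\lambda/\theta)P\xi.
$$

Then $t_S=O(\lambda)$. From $M\eta=\epsilon^2\eta$ we get $\eta^Tw=\nu^TQ^{1/2}t/\epsilon=1/\alpha$. In particular $w\ne0$ and $Qt\ne0$. The other eigenvalues of $M$ stay bounded away from zero, so

$$
w=\eta/\alpha+w',\qquad \|w'\|=O(\|Qt\|). \tag{6.4}
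$$

Define $r$ on $S$ by $Q^{1/2}r=\lambda\bar P\xi$, and set $r_j=-(2-\theta)t_j$ for $j\notin S$. Choose

$$
g=r+(2-\theta)t.
$$

Then $g$ vanishes outside $S$, and $g=O(\lambda)$. Because $A^TQr=0$, we have $y_0=Gg=(2-\theta)w$. Hence $r=g-Ay_0$, in agreement with section 2.1. Formula (4.1) becomes

$$
z=r+2t-T(w)Q(r+\theta t)-Q'\big(t\circ(r+t)\big)-HQt, \tag{6.5}
$$

where $H$ is still to be chosen.

**Step 4: stationarity on $S$.** By construction, $Q^{1/2}(r+\theta t)=\lambda\xi$ and $Q^{1/2}(r+2t)=\lambda K\xi$. Therefore

$$
Q^{1/2}\big[r+2t-\alpha^{-1}T(\eta)Q(r+\theta t)\big]=\lambda\big(K\xi-\alpha^{-1}\widetilde T\xi\big)=0.
$$

It follows from (6.4) and (6.5) that $z_S=(e-HQt)_S$, where $e$ is zero outside $S$ and

$$
e_S=-\big[T(w')Q(r+\theta t)+Q'(t\circ(r+t))\big]_S.
$$

We have $\|e\|=O(|\lambda|\,\|Qt\|)$. A multiple of a reflection gives a symmetric $H$ with $HQt=e$ and $\|H\|=\|e\|/\|Qt\|=O(\lambda)$. With this choice, $z_S=0$.

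**Step 5: signs outside $S$.** For $j\notin S$ we have $j\in N$, and (6.5) reduces to

$$
z_j=\theta t_j+(1-\theta)t_j^2.
$$

By (6.4), $t_j=a_j/\alpha+o(1)$. Since $|\alpha|\le\Gamma$, inequality (6.3) gives $|t_j|>2\theta$ eventually. Then $z_j>0$.

Thus, with $b$ as in (6.1), $x$ is a spurious KKT point. Along the sequence, $(x,b,g,H)\to(x^\tau,c(x^\tau),0,0)$. Since $\tau$ is arbitrarily small, (c) fails. This completes the proof of Theorem 5. ∎

## 7. Practical considerations

A degenerate solution lies outside $\mathcal D$, so a useful guarantee must also cover points where $\phi_\sigma$ is undefined. Estrin et al. (2020b) recommend interior solvers, which can approach such points. Let $\beta$ be the logarithmic barrier for the finite bounds. A *barrier limit* is a limit of interior stationary points of $\phi_\sigma+\mu\beta$ as $\mu\downarrow0$ with $\sigma$ fixed. Define also

$$
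\bar\phi_\sigma(x)=\liminf_{x'\to x,\ x'\in\mathcal D\cap\operatorname{int}X}\phi_\sigma(x'),
$$

which agrees with $\phi_\sigma$ on $\mathcal D$.

**Corollary 6 (A fixed parameter suffices).** *Fix $f$ and $b=0$. Suppose that the feasible set is nonempty and compact, and that at each of its points $A$ has rank $m$ and MFCQ and CRF hold. Then there are an open set $\Omega$ containing the feasible set and a number $\sigma_0$ such that, for $\sigma\ge\sigma_0$:*

1. *every KKT point of (PP) in $\Omega$ is a KKT point of (NP);*
2. *every barrier limit in $\Omega$ is a KKT point of (NP);*
3. *every local minimizer of $\bar\phi_\sigma$ in $\Omega$ with finite value is a local minimizer of (NP).*

*If $c$ is affine and $X$ is bounded, one may take $\Omega=\mathbb R^n$.*

*Proof.* By compactness, it suffices to work in one ball $U_\delta$ with $\delta$ small. Normalize $\sigma=1$. Statement 1 follows from Theorem 5, because $\nabla\phi_1=g-Ay_0$ at feasible points.

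*Proof of 2.* At a stationary point of $\phi_1+\mu\beta$ in $U_\delta$, we have $x_jz_j\ge\mu/2$ for $j\in N$ and $\|Qz\|\le C\mu$. The constant $C$ is independent of small $\delta$. By (5.3), after decreasing $\delta$, we obtain $\|h\|\le2C\mu$ and $h_N>0$. The vector $\hat y=y_0-2w$ is bounded, by the proof of (a) ⇒ (b), and $g-A\hat y=r+2t$. Hence

$$
Q(g-A\hat y)=O(\mu),\qquad (g-A\hat y)_N>0,\qquad c=O(\mu).
$$

Passing to a subsequential limit gives the KKT conditions of (NP).

*Proof of 3.* By (2.2) and (2.3),

$$
\phi_1\ge f-\|G\|\,\|g\|\,\|c\|, \tag{7.1}
$$

so $\phi_1$ is locally bounded below. Let $\hat x$ be the local minimizer. Minimize $\phi_1(x)+\|x-\hat x\|^2+\mu\beta(x)$ over the points of $\operatorname{int}X$ in a small closed ball about $\hat x$. Minimizers exist because of the barrier. Comparison with interior points that nearly attain the liminf defining $\bar\phi_1(\hat x)$ shows that they converge to $\hat x$ as $\mu\to0$.

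Stationarity of these minimizers gives $Qz\to0$ and $z_N\ge-o(1)$. By (5.2), $c(\hat x)=0$, and then (7.1) gives $\bar\phi_1(\hat x)\ge f(\hat x)$. MFCQ implies that each nearby feasible point $x'$ is a limit of interior feasible points, at which $\phi_1=f$. Hence

$$
f(x')\ge\bar\phi_1(x')\ge\bar\phi_1(\hat x)\ge f(\hat x).
$$

*The affine case.* Return to general $\sigma$. By MFCQ there is an interior feasible point $\tilde x$. Put $d=\tilde x-x$. Then $t^Td=-t^TQt$, and concavity gives $q_j'(x_j)d_j\ge q_j(\tilde x_j)-q_j(x_j)$. Also $T=0$, and $G$ is bounded on $\mathcal D$ by Theorem 2 and compactness. From (4.1),

$$
\nabla\phi_\sigma(x)^Td\le C(1+\|t\|)-\sigma\,t^T\big(Q(x)+Q(\tilde x)\big)t.
$$

The left side is nonnegative at a KKT point. It is at least $-o(1)$ along the sequences used for statements 2 and 3, because $\nabla\beta(x)^Td\le2n$. Since $Q(\tilde x)\succ0$, we get $\|t\|=O(\sigma^{-1/2})$, and hence $\|c\|=O(\sigma^{-1/2})$. For large $\sigma$, all the points in question therefore lie in the neighborhood already constructed. ∎

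The last assertion covers highly degenerate polytopes, such as the doubly stochastic matrices described by independent equations, with any $C^3$ objective.

## 8. Discussion and concluding remarks

For inequality constraints written with slacks, the penalty function is stably free of nearby spurious minimizers exactly when MFCQ and the relaxed constant-rank condition hold. Under MFCQ, dependence among the active constraints is harmless if it persists locally. If it disappears at nearby points, then suitable data produce spurious minimizers however large the parameter is relative to the objective. Proposition 3 shows that this can happen with fixed convex data, at a point far from the solution. In that example, deleting the redundant bound restores LICQ everywhere, so removing implied bounds can affect correctness as well as cost.

The converse in Theorem 5 has two limitations. First, it concerns a guarantee that is uniform in $f$ and $b$, and does not say that every fixed problem violating CRF has spurious minimizers. Second, it requires the active variables to enter linearly. When they enter nonlinearly, MFCQ and CRF remain sufficient and Theorem 2 remains an equivalence, but we have not determined the exact condition for the absence of spurious points.
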